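# Dense Linear Systems inside Splitting Positive Definite Mixed Finite Element Methods with Continuous Linear Fluxes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Splitting positive definite mixed methods need no LBB condition and produce symmetric positive definite flux equations. We study the worst-case arithmetic cost of these equations, with continuous piecewise linear fluxes, for a pseudo-hyperbolic control problem on the unit square. First, we encode any dense $n\times n$ system by slightly moving the cell centers of a criss-cross mesh with $O(n^2)$ triangles. Hence, for any fixed time step, a flux solver of cost $O(N^\theta)$ on shape-regular, polynomially graded meshes with $N$ unknowns would solve all polynomially conditioned dense systems in $\widetilde O(n^{2\theta})$ operations. So would an algorithm of the same cost that finds the discrete optimal control to inverse polynomial accuracy. If such dense systems are as expensive as matrix multiplication, nested dissection therefore has the optimal exponent. Second, on quasi-uniform meshes with time step of order $h^\lambda$, $0\le\lambda<2$, we prove a corresponding reduction for batches of dense systems. Third, on suitable quasi-uniform meshes we prove an unconditional lower bound for preconditioners consisting of a local part and a low-rank part.

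Keywords: *splitting positive definite mixed finite element methods, LBB condition, optimal control problems, computational complexity, nested dissection, preconditioning.*

## 1. INTRODUCTION

Yang [20] introduced splitting positive definite mixed methods for flow in porous media. They were later applied to hyperbolic equations [21] and to elliptic control problems [10], and Pani's $H^1$-Galerkin method [16] is a close relative. Xu [19] proved error estimates and superconvergence for a pseudo-hyperbolic integro-differential control problem. Two advantages motivate this literature: the spaces need not satisfy the Ladyzhenskaya–Babuška–Brezzi (LBB) condition, and the flux solves a symmetric positive definite system of its own. The analysis in [19] nevertheless uses Raviart–Thomas elements, which do satisfy the LBB condition.

Positive definiteness is valued mainly because it promises fast solvers. For Raviart–Thomas fluxes such solvers exist [2, 11]. The simplest way to use the freedom from the LBB condition is to take continuous piecewise linear fluxes. The stability of low-order Lagrange elements in the usual mixed method depends delicately on the mesh [3], and multigrid with patch smoothers has been observed to lose robustness for them [9]. These observations leave open whether some other solver is fast. We show that a fast solver would have to be a fast solver for general dense systems.

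Kyng and Zhang [13] initiated reductions of this kind, for matrices that include the stiffness matrices of general two-dimensional trusses. Ding et al. [8] treated Laplacians of abstract simplicial complexes, and Augenstein [4] recently proved a universality result for Maxwell's equations. In the other direction, scalar elliptic systems on good meshes can be solved in nearly linear time [6], and well-shaped planar trusses have special preconditioners [7]. We know of no earlier hardness result for a conforming positive definite discretization with constant coefficients on well-shaped planar meshes.

We work with the problem of [19] on $\Omega=(0,1)^2$. For lower bounds it is enough to take zero initial data and zero target flux:

$$\min_{u\in K}\ \frac12\int_0^T\big(\|\boldsymbol p\|^2+\|y-y_d\|^2+\|u\|^2\big)\,dt,\qquad K=\Big\{u:\int_0^T\!\!\int_\Omega u\,dx\,dt\ge0\Big\},\tag{1.1}$$

$$y_{tt}-\operatorname{div}\boldsymbol p-\operatorname{div}\boldsymbol p_t+\int_0^t\operatorname{div}\boldsymbol p(s)\,ds=f+u,\qquad \boldsymbol p=\nabla y,\tag{1.2}$$

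$$\boldsymbol p\cdot\boldsymbol n|_{\partial\Omega}=0,\qquad y(0)=y_t(0)=0.\tag{1.3}$$

Let $N$ be the number of flux unknowns, $h$ the smallest cell size, $\tau$ the time step, and $\Lambda=(\tau+\tau^2)^{1/2}/h$. Let $\omega$ be the exponent of matrix multiplication. All our triangles can be taken arbitrarily close to right isosceles ones. For continuous linear fluxes we obtain the following results.

1. Fix $\tau$. A flux solver of cost $O(N^\theta)$ on polynomially graded meshes solves polynomially conditioned dense $n\times n$ systems in $\widetilde O(n^{2\theta})$ operations (Theorem 4.1). The same holds for computing the discrete optimal control to inverse polynomial accuracy (Theorem 4.3). Under a conjecture of Bafna and Vyas [5], the optimal exponent for the flux equation is exactly $\omega/2$. For Raviart–Thomas elements on the same meshes it is $1$.

2. On quasi-uniform meshes with $\tau\asymp h^\lambda$, $0\le\lambda<2$, a one-level Schwarz method costs $N^{1+o(1)}\Lambda^{(\omega-2)/(\omega-1)}$. Any smaller power of $\Lambda$ would solve batches of dense systems with condition number $n^{\omega-2}$ faster than both fast elimination and conjugate gradients (Theorem 4.2).

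3. On suitable quasi-uniform meshes, a preconditioner made of a part with range less than $rh$ and a part with rank less than $cN/r$ leaves a condition number of at least $c\Lambda^2/r^2$ (Theorem 5.1). No conjecture is used here.

These are worst-case statements about the discrete equations with arbitrary data. They do not concern the cost of approximating a smooth solution of (1.1)–(1.3). The reductions are unconditional. The superlinear lower bounds drawn from them depend on the hardness of dense systems, and they are empty if $\omega=2$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $|\cdot|$ for the Euclidean and spectral norms, and $\boldsymbol a\times\boldsymbol b=a_1b_2-a_2b_1$. Costs count arithmetic operations and comparisons on real numbers. The symbol $\widetilde O$ hides powers of the logarithms of size, condition number and inverse accuracy. The constants $C,c>0$ may depend on parameters declared fixed, but not on the mesh or the encoded system.

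Section 2 describes the scheme and the available upper bounds. Section 3 contains the encoding, and Section 4 its consequences for complexity. Section 5 treats preconditioners.

## 2. SPLITTING MIXED METHODS AND THEIR SOLVERS

Fix $\varepsilon\in(0,1/4]$, as small as desired, and let $h$ be a negative power of two. We use two classes of meshes.

The class $\mathcal U_h$ is quasi-uniform. Divide $\Omega$ into squares of side $h$. In each square choose a point within distance $\varepsilon h$ of the center, and join it to the four corners.

The class $\mathcal G_a$, for fixed $a>0$, is graded. Let $L$ be a power of two with $L^{-1-a}\le h\le L^{-1}$. Starting from $\Omega$, split a dyadic square of side $s>h$ into four whenever its maximum-norm distance from $[0,Lh]^2$ is at most $s$. Triangulate the squares in $[0,Lh]^2$ as in $\mathcal U_h$. In every other final square, join the center to the corners and to any hanging nodes.

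A final square touching a final square of side $s$ lies within distance $4s$ of $[0,Lh]^2$, so its side is at most $2s$. Thus hanging nodes are midpoints, the triangulation is conforming, and the triangles outside $[0,Lh]^2$ are right isosceles. At most $(Lh/s+2)^2$ squares of side $s$ are split. The mesh therefore has $O(L^2+\log h^{-1})=O(L^2)$ triangles.

Let $\boldsymbol V_h$ consist of the continuous piecewise linear fields with $\boldsymbol v\cdot\boldsymbol n=0$ on $\partial\Omega$. Put $N=\dim\boldsymbol V_h$, and let $W_h$ be the piecewise constants. With $\tau=T/M$ and the backward difference quotient $\bar\partial$, set

$$\Phi^m\boldsymbol p=\boldsymbol p^m+\bar\partial\boldsymbol p^m-\tau\sum_{j<m}\boldsymbol p^j .$$

All sequences vanish for $m\le0$. For $f,y_d\in W_h^M$, the backward difference version of the splitting scheme is

$$\min\ \frac\tau2\sum_{m=1}^M\big(\|\boldsymbol p^m\|^2+\|y^m-y_d^m\|^2+\|u^m\|^2\big),\qquad u\in W_h^M,\quad \sum_m(u^m,1)\ge0,\tag{2.1}$$

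$$(\bar\partial^2\boldsymbol p^m,\boldsymbol v)+(\operatorname{div}\Phi^m\boldsymbol p,\operatorname{div}\boldsymbol v)=-(f^m+u^m,\operatorname{div}\boldsymbol v)\quad\forall\,\boldsymbol v\in\boldsymbol V_h,\tag{2.2}$$

$$\bar\partial^2y^m=\operatorname{div}\Phi^m\boldsymbol p+f^m+u^m.\tag{2.3}$$

Each step of (2.2) is a *flux equation*

$$(\boldsymbol p,\boldsymbol v)+\gamma(\operatorname{div}\boldsymbol p,\operatorname{div}\boldsymbol v)=F(\boldsymbol v)\quad\forall\,\boldsymbol v\in\boldsymbol V_h,\qquad\gamma=\tau+\tau^2.\tag{2.4}$$

Denote its energy norm by $\|\cdot\|_\gamma$ and its matrix in the nodal basis by $\mathsf A$. Recall that $\Lambda=\sqrt\gamma/h$. On $\mathcal U_h$, the condition number of $\mathsf A$ is at most $C(1+\Lambda^2)$.

A *flux solver* is any algorithm that, given the mesh, $\gamma$ and $F$, returns $\tilde{\boldsymbol p}\in\boldsymbol V_h$ with

$$\|\tilde{\boldsymbol p}-\boldsymbol p\|_\gamma\le\tfrac12\|\boldsymbol p\|_\gamma.\tag{2.5}$$

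Its cost includes all set-up work. Applying it repeatedly to the residual gives relative error $\eta$ after $\lceil\log_2\eta^{-1}\rceil$ calls. Randomized solvers are also covered, at the price of a logarithmic factor: repeat each call and keep the output that minimizes $\|\tilde{\boldsymbol p}\|_\gamma^2-2F(\tilde{\boldsymbol p})$.

The following upper bounds come from standard techniques and are recorded for comparison.

**Lemma 2.1.** *The following hold.*

(i) *On $\mathcal U_h$ and $\mathcal G_a$ there is a flux solver of cost $N^{\omega/2+o(1)}$.*

(ii) *On $\mathcal U_h$, for $1\le\Lambda\le C/h$, there is a flux solver of cost $N^{1+o(1)}\Lambda^{(\omega-2)/(\omega-1)}$.*

(iii) *If $\boldsymbol V_h$ is replaced by the lowest order Raviart–Thomas space, there is a randomized flux solver of cost $\widetilde O(N)$ on both classes.*

**Proof.** Nested dissection with fast matrix multiplication factors a positive definite matrix with a planar graph of bounded-size blocks in $N^{\omega/2+o(1)}$ operations. The factors have $O(N\log N)$ entries [1, 14]. This gives (i).

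For (ii), take a partition of unity $\varphi_i$ on squares of side $O(rh)$ with bounded overlap and $|\nabla\varphi_i|\le C/(rh)$. Let $\boldsymbol v_i$ be the nodal interpolant of $\varphi_i\boldsymbol v$. Subtracting a constant from $\varphi_i$ and using an inverse inequality, we find on each triangle that

$$\|\operatorname{div}\boldsymbol v_i\|\le\|\operatorname{div}\boldsymbol v\|+C(rh)^{-1}\|\boldsymbol v\|.$$

The additive Schwarz preconditioner therefore gives a condition number of at most

$$C(1+\Lambda^2/r^2).\tag{2.6}$$

By (i), the local factorizations cost $N^{1+o(1)}r^{\omega-2}$. Conjugate gradients then cost $\widetilde O(N(1+\Lambda/r))$. Choose $r\asymp\Lambda^{1/(\omega-1)}$.

For (iii), use the basis with unit edge fluxes. Its mass matrix is spectrally equivalent to the identity. Hence the system matrix is equivalent to $1+\gamma E^TW^{-1}E$, where $E$ is the signed triangle–edge incidence matrix and $W$ is the diagonal matrix of areas. The inverse of this matrix is $1-E^TZ^{-1}E$, with $Z=\gamma^{-1}W+EE^T$.

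The matrix $Z$ is symmetric and diagonally dominant. Its systems can be solved to relative energy error $\eta$ in nearly linear time, with logarithmic dependence on $\eta^{-1}$ [17]. The resulting error in applying the inverse to a vector $F$ is at most $\eta|F|$. Taking $\eta=c/(1+\Lambda^2)$, we reach (2.5) in a bounded number of preconditioned Richardson steps. □

## 3. ENCODING OF DENSE LINEAR SYSTEMS

In this section the cells are unit squares $Q$ with corners in $\mathbb Z^2$. The interior vertex of $Q$ is its center plus a vector $\boldsymbol d_Q$, with $|\boldsymbol d_Q|\le\varepsilon$. All fields are continuous and piecewise linear.

It is classical that one divergence constraint in $Q$ is redundant when $\boldsymbol d_Q=0$ [18]. We show that the direction of $\boldsymbol d_Q$ turns this constraint into Ohm's law with a conductance of either sign.

Put $\boldsymbol e_\pm=(1,\pm1)$ and

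$$\partial_\pm c(z)=c(z+\tfrac12\boldsymbol e_\pm)-c(z-\tfrac12\boldsymbol e_\pm),$$

$$Hc(z)=c(z+\tfrac12\boldsymbol e_+)+c(z-\tfrac12\boldsymbol e_+)-c(z+\tfrac12\boldsymbol e_-)-c(z-\tfrac12\boldsymbol e_-).$$

These operators commute. They take functions on lattice points to functions on centers of squares, and conversely. We identify a square with its center.

Let $\chi_Q$ equal $1$ on the bottom and top triangles of $Q$, $-1$ on the other two, and $0$ outside $Q$. Then $1$ and $\chi_Q$ are orthonormal in $L^2(Q)$. For $\boldsymbol v=\psi\boldsymbol e_++\phi\boldsymbol e_-$ and an oriented diagonal $\boldsymbol e$ of $Q$, regarded also as a vector, define

$$\mu_Q=\int_Q\operatorname{div}\boldsymbol v,\qquad\nu_Q=\int_Q\chi_Q\operatorname{div}\boldsymbol v,\qquad\ell(\boldsymbol e)=\tfrac12\,\boldsymbol e\times H\boldsymbol v(Q).$$

In particular, $\ell(\boldsymbol e_+)=-H\phi$ and $\ell(\boldsymbol e_-)=H\psi$.

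**Lemma 3.1.** *For every field,*

$$\mu_Q=(\partial_+\psi+\partial_-\phi)(Q),\qquad\nu_Q=\boldsymbol d_Q\times H\boldsymbol v(Q).\tag{3.1}$$

*For every finitely supported function $c$ on the centers, there is a field $\boldsymbol v_c$ with $\psi=\partial_-c$ and $\phi=-\partial_+c$ at the lattice points, such that*

$$\operatorname{div}\boldsymbol v_c=\sum_Q\nu_Q\chi_Q,\qquad\|\boldsymbol v_c\|^2\le C\sum_Qc(Q)^2.\tag{3.2}$$

*For this field, $\ell(\boldsymbol e)$ is the increment of $Hc$ along $\boldsymbol e$.*

**Proof.** The first formula in (3.1) is the divergence theorem. For the second, let $P_1,\dots,P_4$ be the corners, counterclockwise from the lower left, and let $z$ be the interior vertex. For any positions of these five points, the alternating sum of the four signed areas is

$$\tfrac12(P_1+P_3-2z)\times(P_2+P_4-2z).$$

Move the points with velocity $\boldsymbol v$ and differentiate. The derivative of each area is the integral of $\operatorname{div}\boldsymbol v$ over that triangle. Both factors initially equal $-2\boldsymbol d_Q$, so the derivative of the sum is $\boldsymbol d_Q\times H\boldsymbol v$.

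The prescribed lattice values of $\boldsymbol v_c$ give $\mu_Q=0$ and $\ell(\boldsymbol e_\pm)=\partial_\pm Hc$. It remains to choose the interior values. Write $\boldsymbol d_Q=(d_1,d_2)$. Adding $(\xi_1,\xi_2)$ to $\boldsymbol v(z)$ changes the divergence on the left, right, bottom and top triangles by

$$\frac{\xi_1}{1/2+d_1},\qquad\frac{-\xi_1}{1/2-d_1},\qquad\frac{\xi_2}{1/2+d_2},\qquad\frac{-\xi_2}{1/2-d_2}.$$

Thus a value $\boldsymbol v(z)$, bounded by a constant times the corner values, makes the divergence equal on opposite triangles. It then equals $\mu_Q+\nu_Q\chi_Q$ on $Q$, which proves (3.2). □

The lattice points with even coordinate sum, joined by diagonals, form a square grid $\Gamma$. In $\Gamma$ we call $\boldsymbol e_-$ east and $\boldsymbol e_+$ north. Each square $Q$ contains exactly one edge $\boldsymbol e$ of $\Gamma$. Its other diagonal $\boldsymbol e^*$, obtained by a counterclockwise quarter turn, joins the centers of the two adjacent faces of $\Gamma$. Define the voltage and current of a field by

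$$U(\boldsymbol e)=-\ell(\boldsymbol e),\qquad I(\boldsymbol e)=\ell(\boldsymbol e^*).$$

**Lemma 3.2.** *The total current leaving a node $z$ of $\Gamma$, and the total voltage around a face with center $z$, both have absolute value $|H\mu(z)|$. If $|\sigma|\le4$ and $\boldsymbol d_Q=\frac\varepsilon6(\boldsymbol e^*+\sigma\boldsymbol e)$, then $|\boldsymbol d_Q|\le\varepsilon$ and*

$$\nu_Q=\tfrac\varepsilon3\big(I(\boldsymbol e)-\sigma U(\boldsymbol e)\big).\tag{3.3}$$

**Proof.** Up to sign, either total is the circulation of $\ell$ along the four diagonals surrounding $z$. By (3.1), this circulation is $\partial_-(-H\phi)-\partial_+H\psi=-H\mu$. The second claim follows from (3.1) and $|\boldsymbol e^*+\sigma\boldsymbol e|^2\le34$. □

So a divergence-free field obeys both Kirchhoff laws and the prescribed Ohm laws. Negative conductances allow wires to cross in a planar network. This idea is known in network synthesis [15], and the star–mesh transformation used below appears for that purpose in [12, Section 8.4].

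Let $B=(B_{\alpha\beta})_{0\le\alpha,\beta<n}$ satisfy $|B|\le1$, and let $b\in\mathbb R^n$. With indices running from $0$ to $3$, put

$$\Xi=\frac16\begin{pmatrix}0&1&0&-1\\2&-1&2&-3\\-2&1&-2&3\\0&-1&0&1\end{pmatrix},\qquad\zeta=\begin{pmatrix}-1\\2\\-1\\0\end{pmatrix},\qquad\Xi\zeta=\frac13\begin{pmatrix}1\\-3\\3\\-1\end{pmatrix}.$$

Define

$$\hat B_{4\alpha+k,\,4\beta+l}=B_{\alpha\beta}\Xi_{kl},\qquad\hat b_{4\alpha+k}=b_\alpha(\Xi\zeta)_k,$$

and let $\hat B_{ij}=0$ for all other $(i,j)\in\mathbb Z^2$. Then $|\hat B_{ij}|\le1/2$. The purpose of $\Xi$ is to keep the field in Lemma 3.5 small.

Partition the nodes of $\Gamma$ into $3\times3$ *tiles*, the tile $(i,j)$ being centered at $3i\boldsymbol e_-+3j\boldsymbol e_+$. A tile has a center, four corners, and four side nodes W, E, S, N. The *infinite network* has these conductances:

- $4$ on the edges from the center of a tile to its side nodes;
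- $2(\hat B_{ij}-1)$ on the two edges joining W and S through the southwest corner;
- $-2$ on the other six edges of the rim of the tile;
- $-1$ on the *links*, which join facing side nodes of adjacent tiles;
- $0$ on all remaining edges.

Write $w^{\rm W}_{ij},\dots,w^{\rm N}_{ij}$ for potentials at the side nodes. Write $I^{\rm E}_{ij}$ and $I^{\rm N}_{ij}$ for the currents leaving the tile through its east and north links. The voltage of an edge is the drop of the potential along it.

**Lemma 3.3.** *Assume Ohm's law on all edges meeting the tile $(i,j)$, except possibly the links. Current is conserved at the nine nodes of the tile if and only if the center and corner potentials are the averages of their neighbors in the tile, and*

$$I^{\rm E}_{ij}=w^{\rm W}_{ij}-w^{\rm E}_{ij},\qquad I^{\rm N}_{ij}=w^{\rm S}_{ij}-w^{\rm N}_{ij},\tag{3.4}$$

$$I^{\rm E}_{i-1,j}-I^{\rm E}_{ij}=I^{\rm N}_{ij}-I^{\rm N}_{i,j-1}=\hat B_{ij}(w^{\rm W}_{ij}-w^{\rm S}_{ij}).\tag{3.5}$$

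*Given* (3.4), *Ohm's law on the east and north links is equivalent, respectively, to*

$$w^{\rm W}_{i+1,j}=w^{\rm W}_{ij},\qquad w^{\rm S}_{i,j+1}=w^{\rm S}_{ij}.\tag{3.6}$$

*If the laws hold with errors at most $\rho$, these identities hold with errors at most $C\rho$.*

**Proof.** Conservation at the center and corners gives the averages. The current entering the tile from W is then

$$(3w^{\rm W}-w^{\rm E}-w^{\rm N}-w^{\rm S})-(w^{\rm W}-w^{\rm N})+(\hat B_{ij}-1)(w^{\rm W}-w^{\rm S}),$$

which equals $w^{\rm W}-w^{\rm E}+\hat B_{ij}(w^{\rm W}-w^{\rm S})$. The currents entering from S, E and N are likewise

$$w^{\rm S}-w^{\rm N}-\hat B_{ij}(w^{\rm W}-w^{\rm S}),\qquad w^{\rm E}-w^{\rm W},\qquad w^{\rm N}-w^{\rm S}.$$

This gives (3.4) and (3.5). Ohm's law on the east link reads $I^{\rm E}_{ij}=w^{\rm W}_{i+1,j}-w^{\rm E}_{ij}$, and the north link is similar. This gives (3.6). We have divided only by the total conductances $16$, $-4$ and $4(\hat B_{ij}-1)$, so the error bound follows. □

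We now define the mesh. Consider the array of tiles with $0\le i,j<4n$, and orient all edges east or north. An edge is *active* if it meets a tile of the array and is not a link on the east side of the array. Active edges keep their conductances, except that the links on the west, south and north sides of the array receive conductance $0$.

In the square of each active edge, choose $\boldsymbol d_Q$ as in Lemma 3.2. In all other squares take $\boldsymbol d_Q=0$. The active squares fit in a square of side $24n+2$. Let $L$ be the power of two in $[30n,60n)$, and choose a square $R$ of side $L$ with integer corners that contains them at distance at least $2$ from $\partial R$. Call the resulting triangulation $\mathcal T(B)$.

If $Q_i$ is the square of the north link of the tile $(i,4n-1)$, set

$$g_b=\frac\varepsilon3\sum_{i=0}^{4n-1}\hat b_i\,\chi_{Q_i}.\tag{3.7}$$

By (3.3), the equation $\operatorname{div}\boldsymbol v=g_b$ prescribes $I^{\rm N}_{i,4n-1}=\hat b_i$.

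For any field on $\mathcal T(B)$, let $U_{ij}$ be the sum of the voltages along the two rim edges from W to S in the tile $(i,j)$. Define

$$x^{(i)}_\beta=\tfrac12\big(U_{i,4\beta+1}-U_{i,4\beta+3}\big),\qquad x(\boldsymbol v)=x^{(0)}\in\mathbb R^n.\tag{3.8}$$

**Lemma 3.4.** *Every field $\boldsymbol v$ on $\mathcal T(B)$ satisfies*

$$|Bx(\boldsymbol v)-b|\le C\sqrt n\,\|\operatorname{div}\boldsymbol v-g_b\|_{L^2(R)}.$$

**Proof.** Let $\rho=\|\operatorname{div}\boldsymbol v-g_b\|_{L^2(R)}$. Let $\rho_{ij}$ be the same norm over the part of $R$ within distance $20$ of the center of the tile $(i,j)$. Put $\rho_i^2=\sum_j\rho_{ij}^2$, so that $\sum_i\rho_i^2\le C\rho^2$.

The function $g_b$ has mean zero on every square. By Lemma 3.2, both Kirchhoff laws and the laws on active edges therefore hold near the tile $(i,j)$ with errors $O(\rho_{ij})$.

On a single tile, or on a $2\times2$ block of tiles in the array, integrate the voltages along a spanning tree. This gives local potentials whose drops agree with all the voltages there up to $O(\rho_{ij})$. Lemma 3.3 applies to them. From (3.5) and (3.6),

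$$I^{\rm N}_{ij}-I^{\rm N}_{i,j-1}=\hat B_{ij}U_{ij}+O(\rho_{ij}),\qquad0\le i,j<4n,\tag{3.9}$$

$$U_{i+1,j+1}-U_{i+1,j}-U_{i,j+1}+U_{ij}=O(\rho_{ij}),\qquad0\le i,j<4n-1.\tag{3.10}$$

The boundary laws give $I^{\rm N}_{i,-1}=O(\rho_{i0})$ and $I^{\rm N}_{i,4n-1}=\hat b_i+O(\rho_{i,4n-1})$. Sum (3.9) over $j$ with $i=4\alpha$. Using the top row of $\Xi$ and the Cauchy inequality, we obtain

$$|b_\alpha-(Bx^{(4\alpha)})_\alpha|\le C\sqrt n\,\rho_{4\alpha}.\tag{3.11}$$

By (3.10), $|x^{(i+1)}-x^{(i)}|\le C\rho_i$. Moreover,

$$(Bx^{(4\alpha)})_\alpha-(Bx^{(0)})_\alpha=\sum_{i=0}^{4n-2}\mathbf 1_{\{i<4\alpha\}}\big(B(x^{(i+1)}-x^{(i)})\big)_\alpha .$$

As a vector indexed by $\alpha$, the $i$th summand has norm at most $C\rho_i$, because $|B|\le1$. The sum thus has norm at most $C\sum_i\rho_i\le C\sqrt n\,\rho$. Together with (3.11), this proves the lemma. □

**Lemma 3.5.** *For every $x\in\mathbb R^n$ there is a field $\boldsymbol v$ on $\mathcal T(B)$, vanishing on $\partial R$, with*

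$$\operatorname{div}\boldsymbol v=g_{Bx},\qquad\|\boldsymbol v\|_{L^2(R)}\le C\sqrt n\,|x|.$$

**Proof.** We first solve the infinite network. Put $X_{i,4\beta+l}=x_\beta\zeta_l$ for all $i\in\mathbb Z$, and $X_{ij}=0$ for $j\notin[0,4n)$. Set

$$Z_{ij}=\hat B_{ij}X_{ij},\qquad\Psi_{ij}=\sum_{i'\le i,\ j'\le j}Z_{i'j'}.$$

Let $s$ and $t$ be the shifts $(s\Psi)_{ij}=\Psi_{i-1,j}$ and $(t\Psi)_{ij}=\Psi_{i,j-1}$. Then $Z=(1-s)(1-t)\Psi$. Define

$$I^{\rm N}=(1-s)\Psi,\qquad I^{\rm E}=-(1-t)\Psi,$$

$$w^{\rm W}=X,\qquad w^{\rm S}=0,\qquad w^{\rm E}=X-I^{\rm E},\qquad w^{\rm N}=-I^{\rm N}.$$

Take averages at the centers and corners, and define the other currents by Ohm's law. Relations (3.4)–(3.6) hold, so this is a solution of the infinite network. It also satisfies the modified boundary laws for $b=Bx$, since

$$I^{\rm E}_{-1,j}=0,\qquad I^{\rm N}_{i,-1}=0,\qquad I^{\rm N}_{i,4n-1}=\sum_jZ_{ij}=\hat b_i.\tag{3.12}$$

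Current is conserved, so we can extend $w$ to the face centers of $\Gamma$ in such a way that $I(\boldsymbol e)$ is the increment of $w$ along $\boldsymbol e^*$. With a suitable additive constant, $w=-\Psi_{ij}$ on the face enclosed by the tiles $(i,j)$, $(i+1,j)$, $(i,j+1)$ and $(i+1,j+1)$. Every other face value is obtained from one of these by adding boundedly many currents. Now $w$ is defined on all of $\mathbb Z^2$.

Next we solve $Hc=w$ with a small $c$. The two edges whose conductance depends on $B$ carry the current

$$(\hat B_{ij}-1)X_{ij}=\big((1-s)(1-t)\Psi-X\big)_{ij}$$

from W to S. Consequently every potential, current and face value is a finite linear combination of shifts of $X$ and $\Psi$, with coefficients independent of $B$ and of the tile.

Write these formulas as $w=\mathcal L(X,\Psi)$. The linear operator $\mathcal L$ is local, makes sense for any pair of arrays, and converts $s$ and $t$ into the translations by $(3,-3)$ and $(3,3)$.

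Let $q=(1-st)(t-s)$. Direct expansion gives

$$\sum_{k,l}\Xi_{kl}\zeta_l\,s^kt^l=\tfrac13(1-s)q,\qquad\sum_l\zeta_lt^l=q|_{s=1}.\tag{3.13}$$

Define arrays $X^0$ and $\Psi^0$ by

$$X^0_{i,4\beta}=x_\beta,\qquad\Psi^0_{4\alpha,j}=\frac13\sum_{4\beta\le j}B_{\alpha\beta}x_\beta\qquad(0\le\alpha,\beta<n),$$

all other entries being zero. The second identity in (3.13) gives $X=qX^0$. The first gives $(1-s)(1-t)q\Psi^0=Z$. Since $q\Psi^0$ and $\Psi$ both vanish for $i<0$ or $j<0$, it follows that $\Psi=q\Psi^0$. Hence $w=q\,\mathcal L(X^0,\Psi^0)$.

Let $t_1,t_2$ be the unit translations of $\mathbb Z^2$. As operators on lattice functions,

$$q=-s(1-t_1^6)(1-t_2^6),\qquad H=(t_1t_2)^{-1/2}(1-t_1)(1-t_2).$$

So $q$ is $H$ composed with a fixed finite convolution. Thus $w=Hc$, where $c$ is a fixed local linear function of $(X^0,\Psi^0)$.

For each $i$ we have $\sum_j|X^0_{ij}|^2=|x|^2$. For each $j$ we have $\sum_i|\Psi^0_{ij}|^2\le|x|^2$, because $|B|\le1$. Therefore

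$$\sum_{Q\subset R}c(Q)^2\le CL|x|^2 .$$

Replace $c$ by zero outside $R$ and on the squares touching $\partial R$. This does not change $Hc$ at the corners of active squares. The field $\boldsymbol v_c$ of Lemma 3.1 vanishes on $\partial R$ and has the required norm.

On active edges it has the voltages and currents constructed above. On the other squares $\nu_Q=0$, since $\boldsymbol d_Q=0$. Equations (3.2), (3.3) and (3.12) now give $\operatorname{div}\boldsymbol v_c=g_{Bx}$. □

The construction and Lemmas 3.4 and 3.5 give the following theorem.

**Theorem 3.1.** *Let $B\in\mathbb R^{n\times n}$ and $|B|\le1$. The mesh $\mathcal T(B)$ has $O(n^2)$ triangles, and its vertices lie within $\varepsilon$ of those of the unit criss-cross mesh. The mesh, the source $g_b$ and the vector $x(\boldsymbol v)$ can each be computed in $O(n^2)$ operations. For all $b$ and $\boldsymbol v$,*

$$\|g_b\|_{L^2(R)}\le C|b|,\qquad|Bx(\boldsymbol v)-b|\le C\sqrt n\,\|\operatorname{div}\boldsymbol v-g_b\|_{L^2(R)}.\tag{3.14}$$

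*If $Bx=b$, there is a field $\boldsymbol v^*$ with*

$$\boldsymbol v^*|_{\partial R}=0,\qquad\operatorname{div}\boldsymbol v^*=g_b,\qquad\|\boldsymbol v^*\|_{L^2(R)}\le C\sqrt n\,|x|.\tag{3.15}$$

*The constant depends only on $\varepsilon$.*

In particular, $g_b$ is the divergence of a piecewise linear field on $\mathcal T(B)$ if and only if $Bx=b$ is solvable.

## 4. COMPLEXITY ESTIMATES

Let $\mathcal S(n,\kappa)$ be the class of consistent $n\times n$ systems $Bx=b$ whose nonzero singular values lie in $[1/\kappa,1]$. Solving such a system to accuracy $\delta$ means finding $x$ with $|Bx-b|\le\delta|b|$.

Suppose that a mesh of $\Omega$ contains nonoverlapping copies of $\mathcal T(B_1),\dots,\mathcal T(B_k)$, scaled by $h$, where each system $B_ix=b_i$ belongs to $\mathcal S(n,\kappa)$. Put $B=\operatorname{diag}(B_i)$ and $b=(b_i)$.

Let $g\in W_h$ equal the transplanted source $g_{b_i}$ on the $i$th copy, and zero elsewhere. For $\boldsymbol v\in\boldsymbol V_h$, define $x(\boldsymbol v)$ by applying (3.8) on each copy to the pulled-back field divided by $h$. This scaling preserves the values of the divergence. Finally, let $\boldsymbol p$ solve (2.4) with

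$$F(\boldsymbol v)=\gamma(g,\operatorname{div}\boldsymbol v).\tag{4.1}$$

**Lemma 4.1.** *There is a constant $C_1=C_1(\varepsilon)$ such that, if $\tilde{\boldsymbol p}\in\boldsymbol V_h$ and*

$$\Lambda\ge C_1n\kappa,\qquad\|\operatorname{div}(\tilde{\boldsymbol p}-\boldsymbol p)\|\le\frac{\|g\|}{C_1\sqrt n},\tag{4.2}$$

*then $|Bx(\tilde{\boldsymbol p})-b|\le\frac12|b|$. The second inequality in* (4.2) *can be achieved by $O(\log 2n)$ calls of a flux solver.*

**Proof.** There is a solution with $|x|\le\kappa|b|$. Scale the fields in (3.15) and extend them by zero. This gives $\boldsymbol v^*\in\boldsymbol V_h$ with

$$\operatorname{div}\boldsymbol v^*=g,\qquad\|\boldsymbol v^*\|\le Ch^2\sqrt n\,\kappa|b|.$$

The field $\boldsymbol p$ minimizes $\|\boldsymbol v\|^2+\gamma\|\operatorname{div}\boldsymbol v-g\|^2$. Hence $\|\operatorname{div}\boldsymbol p-g\|\le\gamma^{-1/2}\|\boldsymbol v^*\|$.

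Scale (3.14) and sum the squares over the copies. We obtain $\|g\|\le Ch|b|$ and

$$|Bx(\tilde{\boldsymbol p})-b|\le\frac{C\sqrt n}{h}\|\operatorname{div}\tilde{\boldsymbol p}-g\|\le C\Big(\frac{n\kappa}\Lambda+\frac1{C_1}\Big)|b|.$$

This proves the first claim for large $C_1$.

For the second, note that $\|\boldsymbol p\|_\gamma\le\sqrt\gamma\|g\|$. A relative energy error $\eta$ therefore gives $\|\operatorname{div}(\tilde{\boldsymbol p}-\boldsymbol p)\|\le\eta\|g\|$. □

The residual $b-Bx(\tilde{\boldsymbol p})$ again lies in the range of $B$. The lemma can thus be applied repeatedly on the same mesh, halving the residual each time.

**Theorem 4.1.** *Fix $\tau>0$, $a>0$ and $\theta\ge1$. Suppose that there is a flux solver of cost $O(N^\theta)$ on $\mathcal G_a$ for this time step. Then every system in $\mathcal S(n,\kappa)$ with $\kappa\le\sqrt\gamma\,n^a/C_1$ can be solved to accuracy $\delta\le1/2$ in*

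$$O\big(n^{2\theta}\log(2n)\log\delta^{-1}\big)\tag{4.3}$$

*operations. For a randomized solver the bound is $\widetilde O(n^{2\theta})$.*

**Proof.** Take $L$ as in Section 3. Let $h$ be the smallest power of two with $h\ge L^{-1-a}$. Place $\mathcal T(B)$ in $[0,Lh]^2$ and complete it to a mesh in $\mathcal G_a$. Then

$$L^2\le N\le Cn^2,\qquad\Lambda\ge\tfrac12\sqrt\gamma\,L^{1+a}\ge C_1n\kappa.$$

Apply Lemma 4.1 a total of $\lceil\log_2\delta^{-1}\rceil$ times. The remaining work is $O(N)$ per call of the solver. □

Consider the following hypothesis.

**(H)** For every $\sigma<\omega$ there is an $a>0$ such that no algorithm, even a randomized one, solves all systems in $\mathcal S(n,n^a)$ to accuracy $1/2$ in $O(n^\sigma)$ operations.

Bafna and Vyas [5, Corollary 4.16] prove the corresponding lower bound for consistent, polynomially conditioned $O(n)\times n$ systems. They assume their conjecture that well-conditioned rank finding requires matrix multiplication time. Padding with zeros and scaling bring their systems into our form.

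**Corollary 4.1.** *Assume* (H) *and fix $\tau>0$. The infimum of the exponents $\theta$ for which every class $\mathcal G_a$ has a flux solver of cost $O(N^\theta)$ is $\omega/2$. With lowest order Raviart–Thomas fluxes it is $1$, regardless of* (H).

**Proof.** Combine Theorem 4.1 with Lemma 2.1 (i) and (iii). □

Grading served only to obtain $\Lambda\ge C_1n\kappa$ with $O(n^2)$ unknowns. On a quasi-uniform mesh we can instead fill $\Omega$ with independent systems.

**Theorem 4.2.** *Fix $0\le\lambda<2$ and $\theta\ge0$, and let $\tau=\tau(h)\asymp h^\lambda$. Suppose that there is a flux solver of cost $O(N\Lambda^\theta)$ on the classes $\mathcal U_h$. Then for all $n$ and $\kappa\ge1$ there is a positive integer $k\le C(n\kappa)^{4/(2-\lambda)}$ such that any $k$ systems in $\mathcal S(n,\kappa)$ can be solved together, each to accuracy $\delta$, in*

$$\widetilde O\big(n^2(n\kappa)^\theta\big)\quad\text{operations per system.}\tag{4.4}$$

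**Proof.** Let $h$ be the largest power of two with $h^{\lambda/2-1}\ge C_2n\kappa$. For a sufficiently large constant $C_2$,

$$C_1n\kappa\le\Lambda\le Cn\kappa,\qquad h^{-1}\ge60n>L.$$

Tile $\Omega$ with $k=(Lh)^{-2}$ patches $\mathcal T(B_i)$. The mesh belongs to $\mathcal U_h$, and $N\le Ckn^2$.

Scale each nonzero $b_i$ to have maximum norm $1$, and return $x=0$ when $b_i=0$. Apply Lemma 4.1 until the total residual has decreased by the factor $\delta/\sqrt{kn}$. The total cost is $\widetilde O(N\Lambda^\theta)$, which gives (4.4). □

Take $\kappa=n^{\omega-2}$. Fast elimination and conjugate gradients on the normal equations then both have cost bound $n^{\omega+o(1)}$ per system. The bound (4.4) becomes $\widetilde O(n^{2+\theta(\omega-1)})$. It improves on both exactly when

$$\theta<\frac{\omega-2}{\omega-1}.$$

This threshold is the exponent attained in Lemma 2.1 (ii). The match relies on the factors $\sqrt n$ in (3.14) and (3.15).

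An algorithm for the control need not solve (2.4) explicitly. The next theorem shows that this does not help.

**Theorem 4.3.** *Fix $\tau$, $M$, $a>0$ and $\theta\ge1$. Suppose that an algorithm, given a mesh in $\mathcal G_a$ and data $f,y_d\in W_h^M$, returns in $O(N^\theta)$ operations a function $\tilde u\in W_h^M$ with*

$$\|\tilde u-u\|\le N^{-2-a}\big(\|f\|+\|y_d\|\big).\tag{4.5}$$

*Here $u$ is the optimal control of* (2.1)–(2.3), *and the norm is that of $L^2(\Omega)^M$. Then every system in $\mathcal S(n,\kappa)$ with $\kappa\le\sqrt\gamma\,n^a/C_1$ can be solved to accuracy $\delta$ in $\widetilde O(n^{2\theta})$ operations.*

**Proof.** Use the mesh from Theorem 4.1. We may assume that $n$ is large, and it suffices to produce $\tilde{\boldsymbol p}$ satisfying (4.2).

Let $D=\operatorname{div}:\boldsymbol V_h\to W_h$, let $D^*$ be its $L^2$ adjoint, and put $A=DD^*$. Equations (2.2) and (2.3) give $\bar\partial^2(\boldsymbol p^m+D^*y^m)=0$. Hence $\boldsymbol p^m=-D^*y^m$ and

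$$(1+\gamma A)y^m=\tau^2(f^m+u^m)+2y^{m-1}-y^{m-2}+\tau Ay^{m-1}+\tau^3A\sum_{j<m}y^j .$$

Thus $y=S(f+u)$, where $S$ is block lower triangular. Its blocks are rational functions of $A$, and its diagonal blocks equal $\tau^2(1+\gamma A)^{-1}$. Since $A\ge0$, induction on $m$ bounds $S$ and $AS$ independently of the mesh.

Set $G=S^*(1+A)S$, so that $0\le G\le C$. Because $\|\boldsymbol p^m\|^2=(Ay^m,y^m)$, the unconstrained minimizer is

$$u=(1+G)^{-1}(S^*y_d-Gf).\tag{4.6}$$

The operator $A$ is self-adjoint and annihilates constants. So if all components of the data have mean zero, the same is true of (4.6). In that case (4.6) is admissible and is the optimal control.

Take $y_d=(0,\dots,0,g)$ and $z=S^*y_d$. The solution of (2.4), (4.1) is

$$\boldsymbol p=\gamma D^*(1+\gamma A)^{-1}g=\gamma\tau^{-2}D^*z^M.\tag{4.7}$$

Start with $u_0=0$. Given $u_j$, run the algorithm with $f=-u_j$, subtract the mean of each component of the output, and call the result $u_{j+1}$. The exact control for these data is $z+(1+G)^{-1}G(u_j-z)$. With $\eta=N^{-2-a}$ and $\vartheta=\|G\|/(1+\|G\|)\le1-c$, we obtain

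$$\|u_{j+1}-z\|\le(\vartheta+\eta)\|u_j-z\|+C\eta\|g\|.$$

After $O(\log N)$ steps, $\|u_j-z\|\le C\eta\|g\|$.

Replace $z^M$ by $u_j^M$ in (4.7). The diagonally scaled mass matrix has bounded condition number, so $D^*$ can be applied with relative $L^2$ error $\eta$ in $O(N\log N)$ operations. Since $\|D\|\le C/h$ and $h^{-2}\le N^{1+a}$, the result satisfies

$$\|\operatorname{div}(\tilde{\boldsymbol p}-\boldsymbol p)\|\le Ch^{-2}\eta\|g\|\le CN^{-1}\|g\|.$$

For large $n$ this implies (4.2). □

## 5. LOWER BOUNDS FOR PRECONDITIONERS

The method in Lemma 2.1 (ii) has no coarse space. We now show that no coarse space of the usual dimension $O(N/r^2)$, however it is chosen, improves the order of (2.6) for large $r$.

**Theorem 5.1.** *There is $c_0=c_0(\varepsilon)>0$ with the following property. For every integer $1\le r\le1/(8h)$ there is a mesh in $\mathcal U_h$ on which, for every $\gamma>0$,*

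$$\frac{\lambda_{\max}(\mathsf{PA})}{\lambda_{\min}(\mathsf{PA})}\ge c_0\,\frac{\Lambda^2}{r^2}\tag{5.1}$$

*for all symmetric positive definite matrices $\mathsf P=\mathsf P_1+\mathsf P_2$ such that $\mathsf P_1$ couples only nodes at distance less than $rh$ and $\operatorname{rank}\mathsf P_2<c_0N/r$.*

**Proof.** Rescale $\Omega$ to $(0,m)^2$, where $m=1/h$. Up to a constant factor, the energy becomes $\|\boldsymbol v\|^2+\Lambda^2\|\operatorname{div}\boldsymbol v\|^2$.

Put $a_j=2+4rj$ for all $j\ge0$ with $a_j+r\le m-2$. Take $\boldsymbol d_Q=(0,\varepsilon)$ in the strips $[a_j,a_j+r]\times[0,m]$, and $\boldsymbol d_Q=0$ elsewhere. By (3.1), $\nu_Q=-\varepsilon Hv_1(Q)$ in the strips.

Let $\xi=(\xi_{jk})$, where $k$ runs over the odd integers in $[1,m-2]$. There are at least $cN/r$ such pairs $(j,k)$. For $i\in\{0,r\}$ define

$$F_i(\boldsymbol v)=\sum_{j,k}\xi_{jk}\big(v_1(a_j+i,k+1)-v_1(a_j+i,k)\big),$$

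and identify $F_i$ with its load vector. Summing $Hv_1$ along the rows of the strips gives

$$|F_r(\boldsymbol v)-F_0(\boldsymbol v)|\le\varepsilon^{-1}\sqrt r\,|\xi|\,\|\operatorname{div}\boldsymbol v\|.$$

Therefore

$$(F_r-F_0)^T\mathsf A^{-1}(F_r-F_0)\le Cr|\xi|^2/\Lambda^2.\tag{5.2}$$

Apply Lemma 3.1 to the function equal to $\xi_{jk}$ on the squares in $[a_j-1,a_j+r+1]\times[k,k+1]$, and zero elsewhere. Its image under $H$ vanishes at all lattice points of the strips. The resulting field $\boldsymbol v$ is therefore divergence-free. It vanishes on the boundary, and $\|\boldsymbol v\|^2\le Cr|\xi|^2$.

Its first component equals $2\xi_{jk}$ at $(a_j,k+1)$ and $-2\xi_{jk}$ at $(a_j,k)$. Thus $F_0(\boldsymbol v)=4|\xi|^2$, and

$$F_0^T\mathsf A^{-1}F_0\ge c|\xi|^2/r.\tag{5.3}$$

If $c_0$ is small enough, the rank condition lets us choose $\xi\ne0$ with $\mathsf P_2F_0=0$. The supports of $F_0$ and $F_r$ are at distance at least $r$, so $F_r^T\mathsf P_1F_0=0$. Hence $F_r^T\mathsf PF_0=0$, and

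$$\lambda_{\min}F_0^T\mathsf A^{-1}F_0\le F_0^T\mathsf PF_0\le(F_r-F_0)^T\mathsf P(F_r-F_0)\le\lambda_{\max}(F_r-F_0)^T\mathsf A^{-1}(F_r-F_0).$$

Now (5.2) and (5.3) give (5.1). □

As an example, consider a symmetric positive definite V-cycle with a bounded number of local smoothing steps, local transfer operators, and $O(4^{-j}N)$ unknowns after $j$ coarsenings. Assume that the constants in this description are uniform over $\mathcal U_h$.

The contribution of the finest $j$ levels has range at most $C2^jh$, and the remainder has rank at most $C4^{-j}N$. For a sufficiently large fixed $j$, Theorem 5.1 applies with $r\asymp2^j$. The worst-case condition number is therefore at least $c\Lambda^2$, the same order as without preconditioning.

## 6. CONCLUSIONS

The splitting formulation remains positive definite without the LBB condition, but the choice of flux space still governs how hard its equations are. With continuous linear fluxes, well-shaped planar meshes can encode arbitrary dense systems. On polynomially graded meshes, beating the exponent of nested dissection for the flux, or for the control at inverse polynomial accuracy, would improve the exponent for polynomially conditioned dense systems. On quasi-uniform meshes, beating the exponent of one-level Schwarz would give a corresponding improvement for batches. Raviart–Thomas fluxes, as used in [19], admit nearly linear solvers on the same meshes.

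Our meshes are specially constructed, and our proofs are specific to linear elements. Typical random meshes and continuous fluxes of higher degree are not covered.
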